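\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Stat}{\mathbf{stat}}
\newcommand{\Loop}{\mathbf{loop}}
\newcommand{\Ret}{\mathbf{return}}
\newcommand{\Sample}{\mathbf{sample}}
\newcommand{\Let}{\mathbf{let}\;}
\newcommand{\In}{\;\mathbf{in}\;}
\newcommand{\Case}{\mathbf{case}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{tv}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
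\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\dep}{depth}

\title{The Black-Box Cost of Nesting in Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating the output probability of a program in the
language of Sharma and Roy, whose $\Stat$ construct draws from the stationary
distribution of a Markov chain and can be nested. We assume that all chains are
uniformly ergodic, with known constants that hold in every environment, and that
the primitive samplers are black boxes. At nesting depth $d$, finite unrolling
reaches accuracy $\eps$ with $O(\eps^{-2}\log^d(1/\eps))$ calls to the samplers.
We show that, for each fixed $d\ge2$, the optimal worst-case number of calls is
\[
  \eps^{-2}\,\bigl(\log\log(1/\eps)\bigr)^{2d-2},
\]
up to powers of $\log\log\log(1/\eps)$. The lower bound holds for all adaptive
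randomized estimators. The upper bound holds for every program of depth $d$, and
uses no couplings, densities or bounds on the state space. Thus the overhead of
unrolling can be reduced exponentially, but the Monte Carlo rate $\eps^{-2}$
cannot be reached. It follows that no program transformation can always remove a
level of nesting while preserving both the semantics and uniform ergodicity with
constants independent of the samplers.
\end{abstract}

\section{Introduction}

Probabilistic programming languages allow the result of one inference to serve
as a random choice inside another. When inference is done by Markov chain Monte
Carlo (MCMC), this produces a chain whose transitions require draws from the
stationary distribution of a second chain, whose transitions may require a
third. Statisticians meet the same pattern in models with intractable
normalizing functions \cite{Liang} and in cut models \cite{Plummer}.

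Sharma and Roy \cite{SR} isolate this pattern by adding a construct, $\Stat$, to
the first-order language of Staton et al.\ \cite{Staton}. They implement it by
running each chain for finitely many steps, as Atkinson et al.\ \cite{AYC}
proposed. Under uniform ergodicity they bound the resulting error by a sum of
geometrically small terms, one for each chain. Hence $O(\log(1/\eps))$ steps per
chain give bias $\eps$, and one run of a program of depth $d$ takes
$O(\log^d(1/\eps))$ steps.

A program is usually run in order to estimate a probability or an expectation.
Averaging unrolled runs costs $O(\eps^{-2}\log^d(1/\eps))$, against
$O(\eps^{-2})$ for a program without $\Stat$. For a single chain one removes the
logarithm by paying for burn-in once and averaging along the trajectory. This
does not help the inner chains, whose targets change at every outer step. An
implementation has many other options, however: it can branch, reuse states,
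choose run lengths adaptively, and combine runs with signed weights. We
determine how much can be gained by all such means.

\subsection{Contributions}

Write $L_2=\log\log(1/\eps)$ and $L_3=\log L_2$. In Section~\ref{sec:lang} we
define the cost of estimation when the samplers are black boxes and all chains
are uniformly ergodic with known constants. In Section~\ref{sec:lower} we give,
for each $d\ge2$, a program of depth $d$ on which every estimator needs
\[
  \Omega\bigl(\eps^{-2}\,L_2^{2d-2}/L_3^{2d-2}\bigr)
\]
calls for a worst-case choice of samplers (Theorem~\ref{thm:lower}). In
Section~\ref{sec:upper} we compile every program of depth at most $d$ to an
estimator that makes
\[
  O\bigl(\eps^{-2}\,L_2^{2d-2}\,L_3^{2d-1}\bigr)
\]
calls (Theorem~\ref{thm:upper}). So each level of nesting after the first
multiplies the optimal cost by $L_2^{2+o(1)}$. In Section~\ref{sec:elim} we
deduce that the depth hierarchy of uniformly ergodic programs is strict, even
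for programs that return one bit.

\section{Related Work}

Sharma and Roy \cite[Section 6]{SR} is the closest work, and we use its language
and its ergodicity hypothesis. Its error bound is a nested form of the
perturbation bounds for uniformly ergodic chains \cite{Mitrophanov}. Johndrow et
al.\ \cite{JMMD} use such bounds to balance the accuracy of an approximate
kernel against its cost. These works analyze particular estimators, whereas our
lower bound covers all black-box estimators.

Rainforth et al.\ \cite{Rainforth} analyze nested Monte Carlo, in which
nonlinear functions are applied to inner expectations. Syed and Wang \cite{SW}
reach cost $O(\eps^{-2})$ for that problem at every fixed depth, given
smoothness and exact conditional samples. In our problem the exact inner samples
are what is missing.

Glynn and Rhee \cite{GR} and Jacob et al.\ \cite{JOA} remove the bias of MCMC by
coupling two copies of a chain. Wang and Wang \cite{WW} use this to estimate
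nested expectations with inner MCMC at cost $O(\eps^{-2})$. These methods need a
coupling whose copies meet or contract, and a $\Stat$ term does not supply one.
Theorem~\ref{thm:lower} shows that uniform ergodicity alone does not give the
rate $\eps^{-2}$, and Theorem~\ref{thm:upper} shows that it comes close. We know
of no published bound for nested black-box chains that improves on a
polylogarithmic overhead, and none that separates the depths.

Asmussen et al.\ \cite{AGT} and Lov\'asz and Winkler \cite{LW} sample exactly
from the stationary distribution of an unknown irreducible chain with a known
finite number of states. Our estimators are given no such number.

Several of our tools are standard. The estimator combines multilevel telescoping
\cite{Heinrich,Giles}, randomization in the manner of Rhee and Glynn \cite{RG},
and splitting \cite{KH}. The lower bound uses Le Cam's two-point method, Louis's
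formula for observed information \cite{Louis}, and random labels as in Shoup's
generic group model \cite{Shoup}.

\section{Probabilistic preliminaries}

We write $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. This distance does not increase
when a kernel is applied to both measures, and it is subadditive over products
and over compositions of kernels. For a probability kernel $K$ and a bounded
function $g$ we write $(Kg)(\gamma)=\int g(\gamma,y)\,K(\gamma,dy)$.

\subsection{Markov chain theory}

Fix $C\ge1$ and $\rho\in(0,1)$. A transition kernel $V$ is
\emph{$(C,\rho)$-uniformly ergodic} if it has an invariant distribution $\pi$
with
\[
  \sup_x\tv{V^n(x,\cdot)-\pi}\le C\rho^n\qquad\text{for all }n\ge0.
\]
For any invariant $\pi$, the left side is at most
$\sup_{x,x'}\tv{V^n(x,\cdot)-V^n(x',\cdot)}$.

\subsection{Fisher information}

Let $p_\theta$, $\theta\in[0,\theta_1]$, be positive probability mass functions
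on a finite set, twice continuously differentiable in $\theta$. Primes denote
derivatives in $\theta$. Since $\sum_o p''_\theta(o)=0$, the Fisher information
satisfies
\begin{equation}\label{eq:fisher}
  I(\theta)=\sum_o\frac{p'_\theta(o)^2}{p_\theta(o)}
  =-\sum_o p_\theta(o)\,(\log p_\theta(o))''.
\end{equation}
Cauchy--Schwarz gives $\sum_o|p'_\theta(o)|\le\sqrt{I(\theta)}$, and therefore
\begin{equation}\label{eq:tvfisher}
  \tv{p_{\theta_1}-p_0}\le\tfrac12\,\theta_1\sup_\theta\sqrt{I(\theta)}.
\end{equation}

\section{Language, Semantics and Cost}\label{sec:lang}

\subsection{Programs with opaque samplers}

We use the language $\mathcal L_{\Stat}$ of \cite{SR}, with finite case
statements. Types denote measurable spaces, and a deterministic term $a$ denotes
a measurable function of the environment. The probabilistic terms are
\begin{align*}
  t::={}&\Ret(a)\mid\Sample(a)\mid\op(a)\mid\Let x=t_0\In t_1\\
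  &\mid\Case\;a\;\mathbf{of}\;\{(i,x)\Rightarrow t_i\}_{i\in I}
   \mid\Stat(t_0,\lambda x.t_1).
\end{align*}
Here $\op$ ranges over \emph{opaque samplers}. In the notation of \cite{SR},
$\op(a)$ is $\Sample(f(a))$ for a function symbol $f$ whose meaning is hidden
from the implementation. An \emph{interpretation} assigns a probability kernel
to each opaque sampler.

Given an interpretation, a term $t$ denotes a probability kernel
$\gamma\mapsto\den t_\gamma$ on environments. The first three forms denote a
point mass, the distribution $a$, and the kernel of $\op$ at $a$. A
$\mathbf{let}$ composes kernels and a $\Case$ selects a branch. The term
$\Stat(t_0,\lambda x.t_1)$ denotes the limiting distribution of the chain with
initial law $\den{t_0}_\gamma$ and transition kernel
$x\mapsto\den{t_1}_{\gamma,x}$.

\begin{assumption}\label{as:ue}
For each subterm $\Stat(t_0,\lambda x.t_1)$ and each environment $\gamma$, the
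kernel $x\mapsto\den{t_1}_{\gamma,x}$ is $(C,\rho)$-uniformly ergodic.
\end{assumption}

An interpretation that satisfies Assumption~\ref{as:ue} is
\emph{$(C,\rho)$-admissible}, or simply admissible. The error value that
\cite{SR} reserves for chains without a limit then never occurs, and we omit it.

Terms without $\Stat$ have depth $0$. The depth of a $\mathbf{let}$ or $\Case$
is the largest depth of its parts, and
\[
  \dep\Stat(t_0,\lambda x.t_1)=\max\{\dep t_0,\;1+\dep t_1\}.
\]
A \emph{program} $P$ is a closed term with values in $\{0,1\}$, and its
\emph{value} is $\den P(\{1\})$. Appending a Bernoulli draw covers expectations
of functions with values in $[0,1]$.

\subsection{The cost of estimation}

An \emph{estimator} is a randomized procedure that knows $P$, $C$, $\rho$ and
$\eps$, and has access to the interpretation only through \emph{calls}. In a
call it chooses an opaque sampler and any argument, and receives a fresh draw.
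Calls may be chosen adaptively and need not follow the control flow of $P$. All
other computation is free.

\begin{definition}
$\cost(P,\eps)$ is the least $T$ for which some estimator makes at most $T$
calls and, under every admissible interpretation, returns a number within $\eps$
of the value of $P$ with probability at least $3/4$.
\end{definition}

Asymptotic notation refers to $\eps\to0$ with $P$, $C$ and $\rho$ fixed.

\section{A lower bound for nested stationary terms}\label{sec:lower}

For $d\ge2$, let $P_d$ be the following program of depth $d$. Its states are
real numbers and its opaque samplers are $\step_1,\dots,\step_d$ and $\out$.
\begin{align*}
  Q_d&=\Stat\bigl(\Ret(0),\ \lambda x_d.\ \step_d(x_1,\dots,x_d)\bigr),\\
  Q_i&=\Stat\bigl(\Ret(0),\ \lambda x_i.\ \Let x_{i+1}=Q_{i+1}\In
        \step_i(x_1,\dots,x_{i+1})\bigr)\qquad(1\le i<d),\\
  P_d&=\Let x_1=Q_1\In\out(x_1).
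\end{align*}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $d\ge2$, $C\ge1$ and $\rho\in(0,1)$,
\[
  \cost(P_d,\eps)=\Omega\bigl(\eps^{-2}(L_2/L_3)^{2d-2}\bigr).
\]
\end{theorem}

The idea is as follows. A parameter $\theta$ enters the innermost chain through
a delay line, so that it has no effect until that chain has run for $\ell$ steps
in one environment. Each enclosing chain adds up the last $k$ values that it has
received. The value of the program therefore moves by $k^{d-1}\theta$. To
accumulate this sum, an estimator must spend $\ell$ calls at each intermediate
state. It can afford few such states, and the signal accumulated in them can be
attributed to their noise. What remains is a signal of at most $\theta$ in each
observation.

We first construct the interpretations, then reduce to estimators that see only
the output bits, and then bound the information in those bits.

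\subsection{The hard interpretations}

Let $k\le\ell$ be positive integers, to be chosen later. Put $k_i=k$ for $i<d$
and $k_d=\ell$, and define
\[
  \beta=\rho/20,\qquad \sigma_j=\frac{\beta^{j+1}}{(j!)^2},\qquad
  \alpha=\sigma_{k-1},\qquad \Theta=[0,\ \alpha^{d-1}\sigma_{\ell-1}].
\]
All noise variables are independent, with density
$\varphi(u)=\frac{315}{256}(1-u^2)^4$ on $[-1,1]$. This density is twice
continuously differentiable on $\mathbb R$, symmetric, unimodal and bounded by
$2$. In particular, shifting it by $z$ moves it by at most $2|z|$ in total
variation. On $(-1,1)$ put
\begin{equation}\label{eq:psi}
  \psi(u)=-\frac{d^2}{du^2}\log\varphi(u)=\frac{8(1+u^2)}{(1-u^2)^2},
  \qquad\text{so that}\qquad\int\psi^2\varphi\le630.
\end{equation}

A \emph{record of level $i$} consists of a tag and a register. The \emph{tag} is
a tuple $(x_1,\dots,x_{i-1})$ in which each $x_r$ is a record of level $r$ or
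the blank $\bot$. The \emph{register} is a vector $(W_j)_{0\le j<k_i}$ with
$|W_j|\le3\sigma_j$. We set $W_j=0$ for $j\ge k_i$.

We first define the samplers on records. In an argument list $(x_1,x_2,\dots)$,
replace by $\bot$ each $x_r$ that is not a record of level $r$. Say that $x_r$
\emph{matches} if it is a record with tag $(x_1,\dots,x_{r-1})$. Let $W[r]$ be
the register of $x_r$ if it matches, and zero otherwise. For $\theta\in\Theta$,
the sampler $\step_i$ draws fresh noises $\xi_j$ and returns the record with tag
$(x_1,\dots,x_{i-1})$ and register
\begin{equation}\label{eq:update}
  W_j=W[i]_{j+1}+s_j+\sigma_j\xi_j\quad(j<k_i),\qquad
  s_j=\begin{cases}
    \alpha\,W[i+1]_0& i<d,\\
    \theta\,\alpha^{1-d}\,\mathbf 1\{j=\ell-1\}& i=d.
  \end{cases}
\end{equation}
In both cases $|s_j|\le\sigma_j$. Hence
$|W_j|\le3\sigma_{j+1}+2\sigma_j\le2.15\,\sigma_j$, and the result is a record.
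The sampler $\out(x_1)$ returns $1$ with probability $\frac12+W[1]_0$, which
lies in $[\frac14,\frac34]$.

Next we hide the records behind labels. Fix $0<\delta\le\sigma_{\ell-1}/2$,
allow only registers with coordinates in $\delta\mathbb Z$, and round
\eqref{eq:update} down to this grid. The set $\mathcal R_\delta$ of records of
all levels is now finite. For an injection
$\iota:\mathcal R_\delta\to\{1,\dots,M\}$, the interpretation
$\mathcal I(\theta,\delta,\iota)$ decodes its arguments by $\iota^{-1}$, applies
the rounded samplers, and encodes any resulting record by $\iota$. Numbers
outside the image of $\iota$ decode to $\bot$.

\begin{lemma}[Admissibility]\label{lem:adm}
$\mathcal I(\theta,\delta,\iota)$ is $(1,\rho)$-admissible for $P_d$, and gives
it the value $\frac12+k^{d-1}\theta+O(\delta)$. The implied constant depends
only on $d$, $k$ and $\ell$.
\end{lemma}

\begin{proof}
We work with decoded states and use downward induction on $i$. The claim is that
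the chain of $Q_i$ is $(1,\rho)$-uniformly ergodic, and that $Q_i$ returns a
record with tag $(x_1,\dots,x_{i-1})$ whose register has the same law in every
environment.

The input vectors $s$ of successive transitions are independent, with a law that
depends on neither the state nor the environment. For $i=d$ they are constant,
and for $i<d$ this follows from the claim for $i+1$. After one transition the
state matches. Rounding down commutes with shifts in $\delta\mathbb Z$. So if
the initial state is read as the register $W$, the register after $n\ge1$ steps
is
\[
  W^{(n)}_j=W_{j+n}+\sum_{r=1}^{n}\Delta^{(r)}_{j+n-r}.
\]
Here the $\Delta^{(r)}$ are independent copies of the rounded vector
$(s_j+\sigma_j\xi_j)_{j<k_i}$, extended by zeros. For $n\ge k_i$ the law of
$W^{(n)}$ does not depend on $W$, $n$ or the environment. It is therefore the
register law of the unique invariant distribution.

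For two initial states, the laws of $W^{(n)}$ differ by a grid shift of size at
most $6\sigma_{j+n}$ in coordinate $j$. Condition on everything except the
noises of the last step, and compare before rounding. The distance is at most
\[
  \sum_j\frac{12\,\sigma_{j+n}}{\sigma_j}
  \le12\beta^n\sum_{j\ge0}\frac1{(j+1)^2}\le20\beta^n\le\rho^n.
\]
The case $n=0$ is trivial, and this proves the claim.

The stationary mean of $W_0$ is within $k_i\delta$ of $\sum_j\E s_j$. This sum
is $\theta\alpha^{1-d}$ at level $d$. At level $i<d$ it is $k\alpha$ times the
stationary mean at level $i+1$. The mean at level $1$ is thus
$k^{d-1}\theta+O(\delta)$.
\end{proof}

\subsection{Reduction to the output bits}

A \emph{handle algorithm} interacts with the unrounded samplers
\eqref{eq:update}. A call to $\step_i$ creates a new record, regarded as
distinct from all earlier ones, and returns only the serial number of the call.
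This number is the record's \emph{handle}. Arguments are handles or $\bot$. The
only informative answers are thus the bits returned by $\out$, and we call their
sequence $o$ the \emph{transcript}.

\begin{lemma}[Reduction]\label{lem:red}
Suppose that $\theta_1=3\eps/k^{d-1}$ lies in $\Theta$ and that
$\cost(P_d,\eps)\le T$. Then some deterministic handle algorithm makes at most
$T$ calls and has transcript laws $p_\theta$ with
$\tv{p_{\theta_1}-p_0}\ge1/3$.
\end{lemma}

The proof takes $\iota$ at random, and is given in Appendix~\ref{app:red}.

\subsection{The information in a transcript}

Fix a deterministic handle algorithm with at most $T$ calls. Index the noises by
pairs $r=(c,j)$, where $c\le T$ is the number of the call and $j<\ell$. A
transcript $o$ determines all the calls, and so determines which arguments
match. For fixed $o$, every register is therefore a linear function of
$(\theta,\xi)$. In particular, the $v$th call to $\out$ has success probability
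\[
  q_v=\tfrac12+\theta h_v+\langle A_v,\xi\rangle,
\]
where the number $h_v$ and the vector $A_v$ depend only on $o$. The coefficient
$h_v$ can be as large as $k^{d-1}$. The next lemma shows that a sparse shift of
the noise accounts for all but one unit of it.

\begin{lemma}[Absorption]\label{lem:abs}
For every transcript $o$ there is a vector $\zeta=\zeta(o)$ such that
\begin{enumerate}
\item $|h_v-\langle A_v,\zeta\rangle|\le1$ for all $v$;
\item at most $dkT/\ell$ coordinates $\zeta_{(c,j)}$ are nonzero, each has
$j<k$, and each is at most $\alpha^{-d}$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a tag $(x_1,\dots,x_{d-1})$ \emph{long} if, over the whole run, at least
$\ell$ calls to $\step_d$ create records with that tag. Call a record
\emph{marked} if it is an entry of a long tag. There are at most $T/\ell$ long
tags. So there are at most $dT/\ell$ marked records, all of level below $d$.

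Evaluate the linear recursion \eqref{eq:update} formally at $\theta=1$ and
$\xi=-\zeta$. Write $U(x)$ for the resulting register of a record $x$, and
$U[r]$ for the counterpart of $W[r]$. Then $h_v-\langle A_v,\zeta\rangle$ is the
value of $U[1]_0$ at the $v$th call to $\out$.

We define $\zeta$ in the order of the calls. At a call $c$ to $\step_i$ with
$i<d$, put
\[
  y_j=U[i]_{j+1}+\alpha\,U[i+1]_0\qquad(j<k).
\]
If the new record $x$ is marked, set $\zeta_{(c,j)}=y_j/\sigma_j$, which makes
$U(x)=0$. All other coordinates of $\zeta$ are zero, so $U(x)=y$ if $x$ is not
marked.

Consider a record $x$ of level $d$. By \eqref{eq:update},
$U(x)_0=\alpha^{1-d}$ if $x$ ends a sequence of $\ell$ records, each after the
first created from its predecessor as a matching argument. Otherwise $U(x)_0=0$.
The records in such a sequence share a tag. So $U(x)_0\ne0$ only if the tag of
$x$ is long.

For calls to $\step_i(x_1,\dots,x_{i+1})$ with $i<d$, we prove two statements by
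induction on the order of the calls:
\begin{itemize}
\item[(a)] $\max_j|y_j|\le\alpha^{1-i}$;
\item[(b)] if $y\ne0$, then $(x_1,\dots,x_{i-1})$ is an initial segment of a
long tag.
\end{itemize}

\emph{Case 1: $U[i+1]_0\ne0$.} Then $x_{i+1}$ matches, so its tag is
$(x_1,\dots,x_i)$. This tag is an initial segment of a long tag, and
$|U[i+1]_0|\le\alpha^{-i}$. Both facts come from the inductive hypothesis, or
from the discussion of level $d$ if $i+1=d$. This gives (b). It also shows that
$x_i$ is blank or marked, so $U[i]=0$. Hence $y_j=\alpha\,U[i+1]_0$, which gives
(a).

\emph{Case 2: $U[i+1]_0=0$.} Then $y_j=U[i]_{j+1}$. If $y\ne0$, then $x_i$
matches and has the same tag as the new record. Both statements are inherited
from the call that created $x_i$.

Statement (a) with $i=1$ proves the first assertion. For the second,
$\sigma_j\ge\alpha$ for $j<k$, so
$|\zeta_{(c,j)}|\le\alpha^{-i}\le\alpha^{-d}$.
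\end{proof}

Whether a record is marked depends on calls made after its creation, so $\zeta$
may be correlated with the noise. We deal with this by using the
second-derivative form of \eqref{eq:fisher}, which lets us change variables
separately for each transcript.

\begin{proposition}\label{prop:info}
If $\ell\ge dk^2\alpha^{-4d}$, then $I(\theta)\le42\,T$ for all
$\theta\in\Theta$.
\end{proposition}

\begin{proof}
Fix $o$. Let $\chi_v(q)$ be $q$ if $o_v=1$ and $1-q$ if $o_v=0$. The joint
density of the transcript and the noise is
$\prod_v\chi_v(q_v)\prod_r\varphi(\xi_r)$, so $p_\theta(o)$ is a polynomial that
is positive on $\Theta$. Take $\zeta$ from Lemma~\ref{lem:abs} and put
$e_v=h_v-\langle A_v,\zeta\rangle$. The substitution $z=\xi+\theta\zeta$ gives
\[
  p_\theta(o)=\int F(\theta,z)\,dz,\qquad
  F(\theta,z)=\prod_v\chi_v\bigl(\tfrac12+\theta e_v+\langle A_v,z\rangle\bigr)
  \prod_r\varphi(z_r-\theta\zeta_r).
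\]
The function $F$ is twice continuously differentiable, and its support in $z$ is
bounded locally uniformly in $\theta$. So we may differentiate twice under the
integral. If some $|z_r-\theta\zeta_r|\ge1$, then $F$, $F'$ and $F''$ all
vanish. Elsewhere $F>0$ and every factor $\chi_v$ is at least $1/4$. Since
$F/p_\theta(o)$ is the conditional density of $z$ given $o$,
\[
  \frac{p_\theta'(o)}{p_\theta(o)}=\E[(\log F)'\mid o],\qquad
  \frac{p_\theta''(o)}{p_\theta(o)}
  =\E\bigl[(\log F)''+((\log F)')^2\mid o\bigr].
\]
Each term is integrable, because $\varphi$ vanishes to fourth order at $\pm1$.
We obtain Louis's formula,
\[
  -(\log p_\theta(o))''
  =\E[-(\log F)''\mid o]-\operatorname{Var}[(\log F)'\mid o].
\]
Moreover, since $|e_v|\le1$,
\[
  -(\log F)''=\sum_v\frac{e_v^2}{\chi_v(q_v)^2}+\sum_r\zeta_r^2\,\psi(\xi_r)
  \le16\,T+\sum_r\zeta_r^2\,\psi(\xi_r).
\]
Drop the variance and average over $o$. By \eqref{eq:fisher},
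\[
  I(\theta)\le16\,T+\E\sum_r\zeta_r(o)^2\,\psi(\xi_r).
\]
The sum may be restricted to the $kT$ indices $(c,j)$ with $j<k$, and each
$\xi_r$ has marginal density $\varphi$. By Cauchy--Schwarz, \eqref{eq:psi} and
Lemma~\ref{lem:abs}, the last expectation is at most
\[
  \Bigl(\frac{dkT}{\ell}\,\alpha^{-4d}\Bigr)^{1/2}(630\,kT)^{1/2}
  \le\sqrt{630}\;T\le26\,T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor\sqrt{\log(1/\eps)}\rfloor$, and let $k$ be the largest integer
with $dk^2\sigma_{k-1}^{-4d}\le\ell$. Since $\log(1/\sigma_{k-1})$ has order
$k\log k$, the number $k$ has order $\log\ell/\log\log\ell$, that is, order
$L_2/L_3$.

We have $\alpha^{d-1}\ge1/\ell$ and
$\log(1/\sigma_{\ell-1})=O(\ell\log\ell)=o(\log(1/\eps))$. So
$\theta_1=3\eps/k^{d-1}$ lies in $\Theta$ for small $\eps$. If
$\cost(P_d,\eps)\le T$, then Lemma~\ref{lem:red},
Proposition~\ref{prop:info} and \eqref{eq:tvfisher} give
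\[
  \frac13\le\frac12\cdot\frac{3\eps}{k^{d-1}}\sqrt{42\,T}.
\]
Hence $T\ge k^{2d-2}/(900\,\eps^2)$.
\end{proof}

\begin{remark}\label{rem:seed}
Common random numbers do not help. Suppose that each sampler is presented as an
unknown function of its argument and a uniform seed in $[0,1)$, and that the
estimator may choose the seed in every call. Theorem~\ref{thm:lower} still holds
for estimators that succeed on every such presentation. See
Appendix~\ref{app:red}.
\end{remark}

\section{Approximate compilation at nearly optimal cost}\label{sec:upper}

We now show that the exponent $2d-2$ in Theorem~\ref{thm:lower} is sharp.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge1$, $C\ge1$ and $\rho\in(0,1)$. Every program $P$ of depth at most $d$
satisfies
\[
  \cost(P,\eps)=O\bigl(\eps^{-2}L_2^{2d-2}L_3^{2d-1}\bigr).
\]
The implied constant depends only on $d$, $C$, $\rho$ and the size of $P$.
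\end{theorem}

We compare the $n$-step unrolling with the $m$-step unrolling, where $m$ has
order $\log n$. Only the last $m$ transitions of a chain matter, and we exchange
these one at a time. Each exchange alters the conditional mean so little that
the expensive computation before it can be run rarely and shared by many
continuations. There are $O(m^{d-1})$ exchanges in all. The continuations
involve only $m$-step unrollings, and are estimated recursively.

\subsection{Loops and their unrollings}

We need terms for partly executed chains. For $j\in\{0,1,\dots,\infty\}$, the
term $\Loop_j(a,\lambda x.v)$ denotes $j$ steps of the kernel
$x\mapsto\den v_{\gamma,x}$ from $a$, where $j=\infty$ means the stationary
distribution. Its depth is $1+\dep v$. We rewrite $\Stat(t_0,\lambda x.v)$ as
$\Let z=t_0\In\Loop_\infty(z,\lambda x.v)$, which preserves depth and semantics.

Fix $P$. In this section, terms are written with loops, have depth at most $d$,
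and have loop bodies that are $(C,\rho)$-uniformly ergodic in all environments
under every interpretation admissible for $P$. The \emph{size} $|t|$ is the
number of probabilistic constructors in $t$. It does not depend on the loop
indices.

For $n\ge1$, the \emph{unrolling} $t_n$ is the kernel obtained by running every
$\Loop_j(a,\lambda x.v)$ for $\min(j,n)$ steps of $v_n$. If $w$ has values in
$\{0,1\}$, we write $\bar w_n(\gamma)$ for the probability that $w_n$ returns
$1$. A crude form of the error bound of \cite{SR} is enough for us.

\begin{lemma}[Unrolling]\label{lem:unroll}
The kernel $t_n$ can be sampled with at most $|t|\,n^{\dep t}$ calls, and
\[
  \sup_\gamma\tv{t_n(\gamma,\cdot)-\den t_\gamma}\le2C|t|\,n^{\dep t}\rho^n.
\]
\end{lemma}

The proof is in Appendix~\ref{app:unroll}.

\subsection{Prices}

Let $g$ be a function of the environment that may also depend on the
interpretation. Bounds on $g$ are understood to hold for all environments and
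all admissible interpretations.

\begin{definition}
$\price(g)$ is the infimum of the numbers $s$ with the following property. For
every \emph{budget} $b>0$ there is a procedure that, given $\gamma$, makes at
most $bs$ calls in expectation and returns a number with mean $g(\gamma)$ and
variance at most $s/b$. The same procedure must work for all admissible
interpretations.
\end{definition}

\begin{lemma}\label{lem:price}
Let $K$ and $K'$ be kernels that can each be sampled with at most $c$ calls,
where $c\ge1$.
\begin{enumerate}
\item $\price(g\pm g')\le\price(g)+\price(g')$.
\item If $|g|\le\omega$, then $\price(Kg)\le\price(g)+\omega\sqrt c$.
\item If $|g(\gamma,y)-g(\gamma,y')|\le\omega$ for all $\gamma,y,y'$, then
$\price((K-K')g)\le2\price(g)+\omega\sqrt{2c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), run the two procedures independently with the same budget.

For (2), we may assume $\omega>0$. Let $s>\price(g)$ and
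$\mu=b\omega/\sqrt c$. Draw $N$ from the Poisson distribution with mean $\mu$,
and draw $y_1,\dots,y_N$ independently from $K(\gamma,\cdot)$. Estimate each
$g(\gamma,y_i)$ independently with budget $b/\mu$, obtaining $G_i$, and return
$\mu^{-1}\sum_iG_i$. The mean is $(Kg)(\gamma)$. The variance is
\[
  \mu^{-1}\E G_1^2\le\omega^2/\mu+s/b=(\omega\sqrt c+s)/b,
\]
and the expected number of calls is at most $\mu c+bs=b(\omega\sqrt c+s)$.

For (3), apply (1) and (2) to the product kernel $K\otimes K'$ and the function
$g(\gamma,y)-g(\gamma,y')$.
\end{proof}

Let $\Psi_S(n)$ be the supremum of $\max\{1,\price(\bar w_n)\}$ over all
$\{0,1\}$-valued terms $w$ of size at most $S$. The function
$(\gamma,y)\mapsto y$ has price $0$, so Lemmas~\ref{lem:unroll} and
\ref{lem:price}(2) give
\begin{equation}\label{eq:base}
  \Psi_S(n)\le\sqrt{Sn^d}.
\end{equation}
This is the price of plain unrolling.

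\subsection{Quantitative cost bounds}

\begin{proposition}\label{prop:rec}
Given $S$ and $n$, put $S'=1+(S+1)^2$ and $c=Sn^d$. Let $m$ be the least
positive integer for which $\eta=2Cc\rho^m$ satisfies $2\eta\sqrt{2c}\le1$. If
$m\le n$, then
\[
  \Psi_S(n)\le5S\,m^{d-1}\,\Psi_{S'}(m).
\]
\end{proposition}

\begin{proof}
Write $\Psi=\Psi_{S'}(m)$. By Lemma~\ref{lem:unroll}, if $|v|\le S$ then $v_n$
and $v_m$ are both within $\eta$ of $\den v$. So $|(v_n-v_m)g|\le2\eta$ whenever
$g$ has values in $[0,1]$. For such $g$, and any kernel $K$ that can be sampled
with $c$ calls, Lemma~\ref{lem:price}(2) gives
\begin{equation}\label{eq:prefix}
  \price\bigl(K(v_n-v_m)g\bigr)\le\price\bigl((v_n-v_m)g\bigr)+1.
\end{equation}

Let $t$ be a term. Let $w$ be a $\{0,1\}$-valued term whose context is that of
$t$ together with a variable $y$ for the result of $t$. Suppose that
\begin{equation}\label{eq:size}
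  |t|\le S,\qquad |w|+(|t|+1)^2\le S'.
\end{equation}
If $\dep t=0$, then $t_n=t_m$. We claim that if $\dep t\ge1$, then
\begin{equation}\label{eq:claim}
  \price\bigl((t_n-t_m)\bar w_m\bigr)\le4|t|\,m^{\dep t-1}\,\Psi.
\end{equation}
We use induction on $t$, for all $w$ at once. Condition \eqref{eq:size} is
preserved if $t$ is replaced by a proper subterm while $|w|$ grows by at most
$|t|+1$. This covers each use of the inductive hypothesis below.

\emph{Case 1: $\Case$ terms.} The environment determines the branch, and we use
the procedure for that branch.

\emph{Case 2: $t=\Let x=u\In v$.} Put $w'=\Let y=v\In w$. Then
\[
  (t_n-t_m)\bar w_m=(u_n-u_m)\bar w'_m+u_n(v_n-v_m)\bar w_m.
\]
By induction and \eqref{eq:prefix}, the price is at most
$4(|u|+|v|)\,m^{\dep t-1}\Psi+1$. This proves \eqref{eq:claim}, since
$|t|=|u|+|v|+1$.

\emph{Case 3: $t=\Loop_j(a,\lambda x.v)$.} Put $J=\min(j,n)$ and
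$J'=\min(j,m)$. Regard $v_n$ and $v_m$ as transition kernels, with the
environment held fixed. For $0\le i\le m$, let $g_i=v_m^i\bar w_m$, a function
of the environment and a starting state $z$. It is the mean of the $m$th
unrolling of
\[
  \Let y=\Loop_i(z,\lambda x.v)\In w,
\]
a term of size $|w|+|t|+1\le S'$. Telescoping gives
\begin{equation}\label{eq:tele}
  (t_n-t_m)\bar w_m=(v_n^{J-J'}-\mathrm{Id})\,g_{J'}
  +\sum_{i=0}^{J'-1}v_n^{J-i-1}(v_n-v_m)\,g_i,
\end{equation}
where the right side is evaluated at the starting state $a$. Each power of $v_n$
here can be sampled with at most $c$ calls.

The first term of \eqref{eq:tele} vanishes unless $J>J'$, in which case $J'=m$.
Lemma~\ref{lem:unroll}, applied to $\Loop_\infty(z,\lambda x.v)$, shows that
$v_m^m(z,\cdot)$ is within $\eta$ of the stationary distribution for every $z$.
So $g_m$ varies by at most $2\eta$ as $z$ varies. By Lemma~\ref{lem:price}(3),
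the first term has price at most $2\Psi+1\le3\Psi$.

If $\dep v=0$, the sum vanishes and \eqref{eq:claim} follows. Otherwise
$\dep t\ge2$. By induction and \eqref{eq:prefix}, each summand has price at most
$4|v|\,m^{\dep t-2}\Psi+1$. The total is at most
\[
  3\Psi+m+4|v|\,m^{\dep t-1}\Psi\le4(|v|+1)\,m^{\dep t-1}\Psi.
\]
This completes the induction.

Finally, let $t$ be $\{0,1\}$-valued with $|t|\le S$, and take $w=\Ret(y)$. Then
\eqref{eq:size} holds and $\bar t_n=\bar t_m+(t_n-t_m)\bar w_m$. Hence
$\price(\bar t_n)\le\Psi+4S\,m^{d-1}\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t$ be $P$ rewritten with loops. By Lemma~\ref{lem:unroll}, there is an $n$
of order $\log(1/\eps)$ for which $\bar t_n$ is within $\eps/2$ of the value of
$P$.

For fixed $S$, the number $m$ in Proposition~\ref{prop:rec} has order $\log n$.
For small $\eps$ we may therefore apply the proposition three times. This gives
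lengths $m_1,m_2,m_3$ of orders $L_2$, $L_3$ and $\log L_3$, and the sizes stay
bounded independently of $\eps$. Using \eqref{eq:base} at $m_3$, we find
$s>\price(\bar t_n)$ with
\[
  s^2=O\bigl((m_1m_2m_3)^{2d-2}\,m_3^{d}\bigr)
     =O\bigl(L_2^{2d-2}L_3^{2d-1}\bigr).
\]
Run the procedure with budget $b=32s/\eps^2$. Its variance is at most
$\eps^2/32$, so by Chebyshev's inequality it misses $\bar t_n$ by more than
$\eps/2$ with probability at most $1/8$. Stop it if it attempts more than
$8bs=256\,s^2/\eps^2$ calls. By Markov's inequality this happens with
probability at most $1/8$.
\end{proof}

\section{Nesting is not eliminable}\label{sec:elim}

Sharma and Roy study the eliminability, in Felleisen's sense \cite{Felleisen},
of soft constraints and normalization in favor of $\Stat$. One may ask whether
nesting can be eliminated in turn, for example by merging two chains into one
chain on a larger space. This cannot be done within the uniformly ergodic
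fragment, even by a transformation that rewrites the whole program.

\begin{corollary}[Strict depth hierarchy]
Let $d\ge2$, $C,C'\ge1$ and $\rho,\rho'\in(0,1)$. Let $P'$ be a program of depth
less than $d$ over the opaque samplers of $P_d$. Then some interpretation that
is $(C,\rho)$-admissible for $P_d$ either is not $(C',\rho')$-admissible for
$P'$, or gives the two programs different values.
\end{corollary}

\begin{proof}
Otherwise every estimator for $P'$ with constants $(C',\rho')$ is an estimator
for $P_d$ with constants $(C,\rho)$. Theorem~\ref{thm:upper} at depth $d-1$ then
gives $\cost(P_d,\eps)=O(\eps^{-2}L_2^{2d-4}L_3^{2d-3})$, which contradicts
Theorem~\ref{thm:lower}.
\end{proof}

\section{Summary and Discussion}

Under uniform ergodicity and with black-box samplers, the worst-case cost of
estimation at a fixed depth $d\ge2$ is
$\eps^{-2}(\log\log(1/\eps))^{2d-2+o(1)}$. The same count appears in both
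proofs. Each of the $d-1$ enclosing chains has about $\log\log(1/\eps)$ recent
transitions whose contributions must be estimated separately, and the overhead
is the square of the number of contributions.

The two bounds differ by powers of $\log\log\log(1/\eps)$, and we have not
closed this gap. The results are asymptotic, and we make no claim that the new
estimator is faster at practical accuracies. The lower bound is a minimax
statement: the program is fixed, but the hard samplers depend on $\eps$. It does
not apply to implementations that can evaluate transition densities. The hard
chains are also not reversible, and we leave open whether the same exponent
holds when every chain is reversible.

\appendix

\section{Proofs of Lemma~\ref{lem:red} and Remark~\ref{rem:seed}}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $\mathcal A$ be an estimator witnessing $\cost(P_d,\eps)\le T$. Fix $\delta$
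and $M>|\mathcal R_\delta|+(d+1)T$. Call a label in $\{1,\dots,M\}$ \emph{seen}
once it has occurred as an argument or an answer. At most $(d+1)T$ labels are
ever seen.

Define a randomized handle algorithm $\mathcal B$ that runs $\mathcal A$ and
forwards its calls. It answers each call to a $\step_i$ with a uniformly random
unseen label, which it associates with the new handle. It translates an argument
to its handle if it has one of the correct level, and to $\bot$ otherwise. It
passes on the bits from $\out$, and accepts if the final estimate exceeds
$\frac12+\frac32\eps$.

Fix $\theta\in\{0,\theta_1\}$. We compare $\mathcal B$ with a run of
$\mathcal A$ on $\mathcal I(\theta,\delta,\iota)$, where $\iota$ is uniformly
random and is revealed as needed. Use the same coins for $\mathcal A$, the same
noises, and the same uniform variables to generate the output bits. While the
runs agree, consider three events.
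\begin{enumerate}
\item \emph{An unseen label used as an argument lies in the image of $\iota$.}
Until this happens, the labels of the records not yet created form a uniformly
random injection into the unseen labels. The event therefore has probability at
most $dT|\mathcal R_\delta|/(M-(d+1)T)$.
\item \emph{Two calls create the same rounded record.} The fresh noise
$\beta\xi_0$ in coordinate $0$ has density at most $2/\beta$, so this has
probability at most $2T^2\delta/\beta$.
\item \emph{An output bit differs between the runs.} If corresponding registers
differ by at most $e$ in each coordinate before a call, they differ by at most
$2e+\delta$ after it. The difference thus never exceeds $2^T\delta$, and the
event has probability at most $T2^T\delta$.
\end{enumerate}
Until one of these events occurs, the same arguments match in both runs, and
each new record receives a uniformly random unseen label. We take this label to
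be the same in both runs. By choosing first $\delta$ small and then $M$ large,
we make the runs agree with probability at least $11/12$.

By Lemma~\ref{lem:adm}, each $\mathcal I(\theta,\delta,\iota)$ is admissible,
and for small $\delta$ its value is within $\eps/4$ of $\frac12+k^{d-1}\theta$.
So $\mathcal B$ accepts with probability at least $\frac34-\frac1{12}=\frac23$
when $\theta=\theta_1$, and at most $\frac13$ when $\theta=0$. The law of its
coins does not depend on $\theta$, so some fixed choice of coins preserves the
gap of $\frac13$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:seed}]
Fix $\delta$ and $M$ as above. In $\mathcal I(\theta,\delta,\iota)$, an argument
outside $\{1,\dots,M\}$ may be replaced by $0$. There are then finitely many
pairs $x$ of a sampler and an argument list, and each has a distribution on
$\{0,\dots,M\}$. Let $f_x$ be its quantile function. Cut $[0,1)$ into $N$ equal
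cells, and let $\tau_x$ permute the cells by translations, uniformly at random
and independently for each $x$. Present the sampler as
$(x,u)\mapsto f_x(\tau_x(u))$. This leaves every kernel unchanged.

The function $f_x$ is constant on all but at most $M+1$ cells. As $N\to\infty$,
the probability that one of $T$ evaluations meets an exceptional cell tends to
zero. Otherwise, a repeated pair of $x$ and a cell gives the earlier answer,
while a new pair gives an answer whose conditional law is within $o(1)$ of a
fresh draw. So an estimator that chooses seeds can be simulated on these
interpretations with $T$ ordinary calls, up to an error $o(1)$ in total
variation. Include this error in the allowance of $1/12$ above. The rest of the
proof is unchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:unroll}}\label{app:unroll}

We use induction on $t$. The terms $\Ret(a)$, $\Sample(a)$ and $\op(a)$ need at
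most one call and have no error. For a $\mathbf{let}$, the numbers of calls add,
and so do the error bounds. For a $\Case$, both are bounded by their maxima over
the branches.

Let $t=\Loop_j(a,\lambda x.v)$, let $V$ be the exact kernel of $v$, and put
$J=\min(j,n)$. Sampling $v_n^J$ takes at most
$n\,|v|\,n^{\dep v}\le|t|\,n^{\dep t}$ calls. By induction and subadditivity,
$v_n^J(a,\cdot)$ is within $2C|v|\,n^{\dep t}\rho^n$ of $V^J(a,\cdot)$. If
$j\le n$, the latter is $\den t$. If $j>n$, then $V^n(a,\cdot)$ and $\den t$ are
both within $C\rho^n$ of the stationary distribution, which adds at most
$2C\rho^n$ to the error. Since $|t|=|v|+1$, the bound follows. \qed

\end{document}
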